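# A SHORT CORRECTNESS PROOF FOR THE PARAMETRIC HYPERPLANE TRAVERSAL ALGORITHM FOR 1-DIMENSIONAL $L^1TV$ MINIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we give a short, self-contained proof of the theorem of Moon and Asaki that their parametric hyperplane traversal algorithm finds, in finitely many steps, a global minimizer of the discrete one-dimensional $L^1TV$ function for every $\lambda\ge0$. The proof covers arbitrary real data with fixed or free boundary conditions. It uses only one-sided derivatives and the fact that an interval has at most two neighbors. The original argument relies on a preliminary algorithm for fixed $\lambda$. We show that this preliminary algorithm can stop at a non-minimizer, and we give two corrections. For $0<p<1$, we prove that an amended algorithm, which tests each cluster in both directions, finds local minimizers of the $L^1pTV$ function for every $\lambda\ge 0$.

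## 1. Introduction

In this paper, we revisit the hyperplane traversal (ht) algorithm of Moon and Asaki [8] for the problem

$$\min_{u\in\mathbb R^{m+1}}\Big\{G_{p,\lambda}(u)\equiv T_p(u)+\lambda F(u)\Big\},\qquad T_p(u)=\sum_{i=0}^{m-1}|u_{i+1}-u_i|^p,\quad F(u)=\sum_{i=0}^m|u_i-f_i|. \tag{1}$$

Here $m\ge1$, $f\in\mathbb R^{m+1}$, $0<p\le1$ and $\lambda\geq0$. The boundary conditions are either free or fixed ($u_0=f_0$, $u_m=f_m$).

For $p=1$, the ht algorithm starts from $f$ and repeatedly flattens the local extrema of smallest "effective size". The main theorem of [8], Theorem 5.1 there, says that this single run produces a global minimizer for every $\lambda>0$. We prove it in full, with a bound of $m^2$ on the number of passes.

The proof in [8] first treats a preliminary algorithm for fixed $\lambda$, using generalized gradients and a case analysis of how constant pieces might split. A further case analysis shows that effective sizes do not decrease. We need neither step. Our induction hypothesis is only that the current point is a minimizer for the current $\lambda$. Optimality can be tested by raising or lowering intervals. Each test is affine in $\lambda$, and only flattening a whole local extremum can fail the test at $\lambda=0$. Hence, as $\lambda$ decreases, only these flattenings need to be watched.

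Two other claims of [8] need correction. The fixed-$\lambda$ statement [8, Theorem 4.1] is false as written (Example 5.1), and we prove two corrected forms. For $p<1$, the rule in [8, Section 8] can halt at a point that is not a local minimizer (Example 6.1). In that case we prove local optimality for an amended algorithm only.

We now describe the closest earlier work. The $L^1TV$ model was studied by Alliney [1] and by Chan and Esedoḡlu [2]. For fixed $\lambda$, Storath, Weinmann and Unser [9] give an exact algorithm based on the existence of a minimizer that takes only data values.

The interval test for optimality is due to Dümbgen and Kovac [3, Lemma 2.1]. Our Lemma 4.1 is a form of that test, and we include its proof. Interval perturbations also appear in the pointwise description of minimizers by Ghoshal and Chatterjee [6].

Friedman, Hastie, Höfling and Tibshirani [4] showed, for a quadratic data term, that equal adjacent values stay equal as the regularization grows. Lu [7] treats convex data terms by a case analysis of a tridiagonal system of subgradient equations, and computes solution paths by minimum cuts. Our Lemma 4.2 plays the role of these results, which do not themselves analyze the ht algorithm. Finally, changing the solution at a parameter value where the change costs nothing is the standard step of parametric linear programming [5]. Our contribution is the short argument that joins these ideas. No result from these papers is used without proof.

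In Section 2 we give definitions and compute the derivatives we need. In Section 3 we state the ht algorithm, and in Section 4 we prove the main theorem. In Section 5 we discuss fixed $\lambda$, and in Section 6 the case $p<1$. Section 7 is a summary.

## 2. Properties of the discrete $L^1TV$ function

Through Section 5 we take $p=1$ and write $T=T_1$ and $G_\lambda=T+\lambda F$. With fixed boundary conditions we call the indices $0$ and $m$ *pinned*. With free boundary conditions no index is pinned. All points considered agree with $f$ at pinned indices, and all directions vanish there.

We write $H'(u;w)=\lim_{t\searrow0}(H(u+tw)-H(u))/t$, and $\mathbf 1_I$ for the indicator vector of $I$. The *neighbors* of an interval $\{a,\dots,b\}$ are those of $a-1$ and $b+1$ that lie in $\{0,\dots,m\}$.

**Definition 2.1.** A *cluster* of $u$ is a maximal interval of indices on which $u$ is constant. Let $C$ be a cluster with no pinned index and with $n_C\ge1$ neighbors.

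- If $u$ is larger at every neighbor than on $C$, then $C$ is an *up cluster*, and we put $w_C=\mathbf 1_C$.
- If $u$ is smaller at every neighbor than on $C$, then $C$ is a *down cluster*, and we put $w_C=-\mathbf 1_C$.

In both cases we call $C$ *extremal*. Its *effective cluster size* (ECS) is the integer

$$Q(C)=\frac{2}{n_C}\,F'(u;w_C). \tag{2}$$

For an up cluster, $F'(u;w_C)=|\{i\in C:u_i\ge f_i\}|-|\{i\in C:u_i<f_i\}|$. For a down cluster, the inequalities are reversed. Thus (2) is the ECS of [8, (64)], doubled at a free boundary as prescribed in [8, Remark 5.1].

**Definition 2.2.** A *shift* at $u$ is a direction $\sigma\mathbf 1_I$, where $\sigma=\pm1$ and $I$ is a nonempty interval that lies in one cluster and contains no pinned index.

**Lemma 2.1.** *Let $w$ be a shift at $u$. If $w=w_C$ for an extremal cluster $C$, then $T'(u;w)=-n_C$, and so*

$$G_\lambda'(u;w_C)=n_C\Big(\frac{\lambda Q(C)}2-1\Big). \tag{3}$$

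*Otherwise, $T'(u;w)\ge0$.*

*Proof.* Let $w=\sigma\mathbf 1_I$. Only the terms of $T$ that join $I$ to a neighbor change. Such a term contributes $-1$ to $T'(u;w)$ if the value at the neighbor lies strictly in direction $\sigma$ from the value on $I$, and $+1$ otherwise. There are at most two neighbors. So the sum is negative exactly when there is a neighbor and every neighbor contributes $-1$. This says that $I$ is an extremal cluster and $w=w_I$. ∎

## 3. The ht Algorithm for discrete $L^1TV$

Table 1 restates [8, Algorithm 5.1]. To *move* a cluster $C$ up or down is to translate it to the nearest height, strictly in that direction, which is either the value of $u$ at a neighbor of $C$ or a value $f_i$ with $i\in C$.

> **Algorithm A.** ($L^1TV$)
>
> Set $u^{(0)}\leftarrow f$ and $k\leftarrow0$.
>
> While $u^{(k)}$ has an extremal cluster:
>
> 1. Let $q_k$ be the least ECS of an extremal cluster of $u^{(k)}$.
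> 2. If some up cluster has ECS $q_k$, move all such clusters up. Otherwise, move all down clusters with ECS $q_k$ down.
> 3. Call the result $u^{(k+1)}$, and set $k\leftarrow k+1$.

TABLE 1. The parametric ht algorithm.

A point has no extremal cluster exactly when it is constant (free boundary) or monotone (fixed boundary). These are the stopping conditions of [8]. If the algorithm stops at $u^{(K)}$, we put $q_K=\infty$. We write $\lambda_k=2/q_k$ and $\lambda_{-1}=\infty$. The proof below shows that every $q_k$ is positive.

## 4. Global Minimizers for all $\lambda$

We first state the main theorem.

**Theorem 4.1.** *For every $f\in\mathbb R^{m+1}$, with fixed or free boundary conditions, Algorithm A stops after $K\le m^2$ passes, and*

$$2\ge\lambda_0\ge\lambda_1\ge\dots\ge\lambda_K=0 .$$

*For $0\le k\le K$, the iterate $u^{(k)}$ is a global minimizer of $G_\lambda$ for every real $\lambda$ with $\lambda_k\le\lambda\le\lambda_{k-1}$. In particular, the algorithm finds a global minimizer for every $\lambda\ge0$.*

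The theorem follows from two lemmas, proved in the next two subsections.

**Lemma 4.1.** *Let $\lambda\ge0$. A point $u$ minimizes $G_\lambda$ if and only if $G'_\lambda(u;w)\ge0$ for every shift $w$ at $u$.*

**Lemma 4.2.** *Suppose that $u$ minimizes $G_\mu$, where $\mu>0$. Let $q$ be the least ECS of an extremal cluster of $u$, with $q=\infty$ if there is none. Then $q\ge2/\mu$, and $u$ minimizes $G_\lambda$ for all $\lambda\in[2/q,\mu]$.*

### 4.1. Proof of Lemma 4.1.

Necessity is clear. For sufficiency, convexity gives $G_\lambda(u+w)-G_\lambda(u)\ge G_\lambda'(u;w)$, so it is enough to show that $G'_\lambda(u;w)\geq0$ for every direction $w$.

A term of $T$ with $u_i\ne u_{i+1}$ has derivative $\pm(w_{i+1}-w_i)$, and a term of $F$ has derivative $\pm w_i$ or $|w_i|$. Hence

$$G_\lambda'(u;w)=\sum_{i:\,u_i=u_{i+1}}|w_{i+1}-w_i|+\sum_{i=0}^m\varphi_i(w_i), \tag{4}$$

where each $\varphi_i$ has the form $\varphi_i(t)=a_it+b_i|t|$, with $a_i,b_i$ independent of $w$.

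We use induction on the number of nonzero entries of $w$, the case $w=0$ being trivial. Choose $\sigma=\pm1$ so that $\sigma w$ has a positive entry. Let $I$ be maximal among the intervals that lie in one cluster and on which $\sigma w>0$. Then $s=\sigma\mathbf 1_I$ is a shift. With $c=\min_{i\in I}\sigma w_i>0$, the direction $\tilde w=w-cs$ has fewer nonzero entries than $w$.

We have $\sigma\tilde w\ge0$ on $I$. By maximality, $\sigma\tilde w\le0$ at any neighbor of $I$ in the same cluster. So in no term of (4) do $\tilde w$ and $s$ give arguments of opposite signs. Every term is therefore additive on $w=\tilde w+cs$, and

$$G'_\lambda(u;w)=G'_\lambda(u;\tilde w)+c\,G'_\lambda(u;s)\ge0. \qquad∎$$

### 4.2. Proof of Lemma 4.2.

Let $w$ be a shift at $u$. The function

$$\lambda\mapsto G'_\lambda(u;w)=T'(u;w)+\lambda F'(u;w)$$

is affine, and it is nonnegative at $\lambda=\mu$.

If $w=w_C$ for an extremal cluster $C$, then (3) shows that $Q(C)\ge2/\mu$ and that the function is nonnegative for $\lambda\ge2/Q(C)$. For any other shift, Lemma 2.1 shows that the function is nonnegative at $\lambda=0$, and hence on all of $[0,\mu]$. Thus $q\ge 2/\mu$, and Lemma 4.1 applies at every $\lambda\in[2/q,\mu]$. ∎

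### 4.3. Proof of Theorem 4.1.

Each index occurs in at most two terms of $T$, so $T(f)\le T(v)+2F(v)$ for every $v$. Thus $u^{(0)}=f$ minimizes $G_\lambda$ for all $\lambda\ge2$.

Suppose that $u^{(k)}$ minimizes $G_\mu$, where $\mu=2$ if $k=0$ and $\mu=\lambda_{k-1}>0$ otherwise. By Lemma 4.2, $0\le\lambda_k\le\mu$ and $u^{(k)}$ minimizes $G_\lambda$ for $\lambda\in[\lambda_k,\mu]$.

If the algorithm makes another pass, then $\lambda_k>0$. The clusters that move are all up clusters or all down clusters, so no two are adjacent. None moves past a neighbor or past one of its own data values. Hence a cluster $C$ that travels a distance $\eta$ changes $T$ by $-n_C\eta$ and $F$ by $n_Cq_k\eta/2$, and the changes from different clusters add. Since $\lambda_k=2/q_k$,

$$G_{\lambda_k}(u^{(k+1)})=G_{\lambda_k}(u^{(k)}). \tag{5}$$

So $u^{(k+1)}$ minimizes $G_{\lambda_k}$, and the induction continues.

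Finally, every entry of every iterate is a data value. Replace each entry by its rank among the distinct data values. The total variation of the resulting vector is an integer between $0$ and $m^2$. Each pass lowers it, because a pass shortens some jump and lengthens none. Thus $K\le m^2$. ∎

**Remark 4.1.** In [8], a new iterate is stored only when the least ECS changes, and it is labeled $2/(q+1)$, where $q$ is the ECS just completed. Nothing is lost, since the intervals $[\lambda_k,\lambda_{k-1}]$ of positive length already cover $[0,\infty)$. The label is valid because $q_k>q_{k-1}$ implies $q_k\ge q_{k-1}+1$, so that $\lambda_k\le 2/(q_{k-1}+1)\le\lambda_{k-1}$. The proof is unchanged if down clusters are given preference.

## 5. Global Minimizers for a fixed $\lambda$

The preliminary method [8, Algorithm 3.1] works at one value of $\lambda$. It adds the directions $\pm\mathbf 1_C$ of all clusters that individually give descent, minimizes $G_\lambda$ along the resulting line, and repeats until no cluster gives descent. Descent is tested either infinitesimally [8, Definition 4.4] or by a trial translation to the height of a neighbor [8, Algorithm 3.2]. Theorem 4.1 of [8] asserts that this method ends at a minimizer. The following example refutes this for both tests and both boundary conditions.

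**Example 5.1.** Let $\lambda=1/2$ and $f=(2,2,2,0,2,2,1,1,1)$, so that $G_\lambda(f)=5$. Raising $\{3\}$ to height $2$ gives the value $2$, and lowering $\{4,5\}$ to height $1$ gives the value $4$. The two outer clusters give no descent: they are pinned, or else their slopes toward their neighbors equal $-1+3/2>0$. By convexity, both tests select $d=\mathbf 1_{\{3\}}-\mathbf 1_{\{4,5\}}$. The function

$$G_\lambda(f+td)=|2-t|+3|1-t|+\tfrac32|t|$$

has its unique minimum at $t=1$. The next iterate is therefore

$$u=(2,2,2,1,1,1,1,1,1),\qquad G_\lambda(u)=5/2 .$$

With fixed boundary conditions, neither cluster of $u$ can move. With free boundary conditions, the upward and downward slopes are $5/2$ and $1/2$ for the first cluster, and $0$ and $3$ for the second. By convexity, no translation of a cluster lowers $G_\lambda$, so the method stops. However, $G_\lambda(2,2,2,2,2,2,1,1,1)=2$.

At $u$, descent requires splitting a cluster, using the shift $\mathbf 1_{\{3,4,5\}}$. One can correct the method either by respecting the order of the effective sizes or by allowing such splits.

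**Corollary 5.1.** *Fix $\lambda>0$ and either boundary condition. Starting from $f$, each of the following methods strictly lowers $G_\lambda$ at every step and stops, after finitely many steps, at a global minimizer.*

a. *Run Algorithm A for as long as $q_k<2/\lambda$.*

b. *While some shift $w$ has $G_\lambda'(u;w)<0$, choose one and replace $u$ by a breakpoint of $G_\lambda$ on the line $u+tw$ at which $G_\lambda$ is least.*

*Proof.* a. Each pass has $\lambda<\lambda_k$ and increases $F$, so it lowers $G_\lambda$ by (5). At the final index, $\lambda_k\le\lambda<\lambda_{k-1}$, and Theorem 4.1 applies.

b. On the line, $G_\lambda$ is piecewise linear and coercive, so its minimum is attained at a breakpoint, and each step gives strict descent. At a breakpoint, the shifted interval has the height of a neighbor or of a data value. All entries thus remain data values, so only finitely many points can occur and the method stops. The last point is a minimizer by Lemma 4.1. ∎

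## 6. Local Minimizers for $0<p<1$

In this section, a *move of $u$* is a move, in the sense of Section 3, of any one cluster without a pinned index, in either direction. If no admissible height lies in a given direction, there is no move in that direction. Write $\Delta T_p$ and $\Delta F$ for the changes caused by a move. We say that the move *improves at $\lambda$* if $\Delta T_p+\lambda\Delta F<0$.

Algorithm 8.1 of [8] tries each cluster only in the direction of its closer neighbor, and makes the move with the largest threshold $-\Delta T_p/\Delta F$. One direction is not enough.

**Example 6.1.** Take $p=1/2$, fixed boundary conditions, and $f=(-1000,0,0,0,2,2,5,5,7)$. The cluster at height $0$ has threshold $(\sqrt2+\sqrt{1000}-\sqrt{1002})/6\approx0.2304$. The other two movable clusters have threshold $(\sqrt2+\sqrt3-\sqrt5)/4\approx0.2275$. So the cluster at height $0$ rises to $2$. The merged cluster has threshold $(\sqrt3+\sqrt{1002}-\sqrt{1005})/15\approx0.1123$, so next the cluster at height $5$ rises to $7$. This gives

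$$u=(-1000,2,2,2,2,2,7,7,7),$$

whose only threshold is $(\sqrt5+\sqrt{1002}-\sqrt{1007})/25\approx0.0863$. Run down to $\lambda=0.22$, the rule therefore halts at $u$. But lowering the middle cluster has slope

$$\frac1{2\sqrt5}-\frac1{2\sqrt{1002}}-0.22<0,$$

so $u$ is not a local minimizer.

The amended algorithm in Table 2 tests both directions.

> **Algorithm B.** ($L^1pTV$)
>
> Set $u\leftarrow f$ and $k\leftarrow0$, and repeat:
>
> 1. Record $u^{(k)}\leftarrow u$. Let $\nu_k$ be the least $\lambda\ge0$ at which no move of $u$ improves. If $\nu_k=0$, stop.
> 2. Make a move with $\Delta F>0$ and $\Delta T_p+\nu_k\Delta F=0$.
> 3. While some move improves at $\nu_k$, make one. Then set $k\leftarrow k+1$.

TABLE 2. The amended ht algorithm for $p<1$.

**Theorem 6.1.** *Let $0<p<1$, with fixed or free boundary conditions, and put $\nu_{-1}=\infty$. Algorithm B is well defined and finite, and $\nu_0\ge\nu_1\ge\dots\ge\nu_K=0$, where $K$ is the final index. Each $u^{(k)}$ is a local minimizer of $G_{p,\lambda}$ for every real $\lambda$ with $\nu_k\le\lambda\le\nu_{k-1}$.*

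The following lemma takes the place of Lemma 4.1.

**Lemma 6.1.** *Let $0<p<1$ and $\lambda\ge0$. If no move of $u$ improves at $\lambda$, then $u$ is a local minimizer of $G=G_{p,\lambda}$.*

*Proof.* We first compare $u$ with nearby points that are constant on each cluster of $u$.

Suppose that $u$ is not constant, so that every cluster has a neighbor. Along a move, $F$ is affine and $T_p$ is strictly concave. Since the move does not lower $G$, the initial slope of $G$ is positive. In a direction with no move, the cluster recedes from all its neighbors and data values, so the slope is again positive. The function $F$ is separable, and the terms of $T_p$ joining different clusters are differentiable at $u$. Summing over the clusters without a pinned index, we get

$$G\Big(u+\sum_Ct_C\mathbf 1_C\Big)-G(u)=\sum_C|t_C|\,G'\big(u;\operatorname{sign}(t_C)\mathbf 1_C\big)+o\big(\max_C|t_C|\big),$$

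which is nonnegative for small $t$.

If $u$ is constant, the same conclusion holds. With fixed boundary conditions there is nothing to compare. With free boundary conditions, $G=\lambda F$ is convex on the line of constant vectors and has nonnegative slope at $u$ in both directions.

Now let $v$ be any point near $u$. On each cluster of $u$, replace $v$ by its value at one index of that cluster, chosen pinned if possible. Call the result $\bar v$, so that $G(\bar v)\ge G(u)$. Put

$$\delta=\sum_{i:\,u_i=u_{i+1}}|v_{i+1}-v_i| ,$$

so that $|v_i-\bar v_i|\le\delta$ for all $i$. The terms of $T_p$ inside the clusters of $u$ vanish at $\bar v$ and sum to at least $\delta^p$ at $v$. All other terms of $G$ are Lipschitz near $u$. Hence $G(v)-G(\bar v)\ge\delta^p-L\delta$ for a constant $L$. This is nonnegative when $v$ is close enough to $u$. ∎

*Proof of Theorem 6.1.* Let $J(u)$ be the set of $\lambda\ge0$ at which no move of $u$ improves. It is defined by finitely many affine inequalities, so it is closed and convex. Every move of $f$ has $\Delta F>0$, so $J(f)$ contains all large $\lambda$. For $k\geq1$, step 3 ensures that $\nu_{k-1}\in J(u^{(k)})$. Thus $\nu_k$ exists, $\nu_k\le\nu_{k-1}$, and every $\lambda$ between them lies in $J(u^{(k)})$. Lemma 6.1 gives local minimality.

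If $\nu_k>0$, some move improves just below $\nu_k$ but not at $\nu_k$. This move meets the conditions of step 2.

All entries remain data values, so only finitely many points $u$, and finitely many values $\nu_k=\min J(u^{(k)})$, can occur. While $\nu_k$ keeps a value $\nu>0$, step 3 lowers $G_{p,\nu}$, and step 2 preserves $G_{p,\nu}$ and lowers $T_p$. So the pair $(G_{p,\nu},T_p)$ decreases lexicographically, and only finitely many moves are made at each value $\nu$. The algorithm therefore stops. ∎

## 7. Summary

We have proved that the parametric ht algorithm of Moon and Asaki finds a global minimizer of the one-dimensional discrete $L^1TV$ function for every $\lambda\ge0$, in at most $m^2$ passes. The argument alternates between two steps. Lowering $\lambda$ to $2/q$, where $q$ is the least effective cluster size, preserves optimality. At that value of $\lambda$, the next pass costs nothing. The dimension enters through Lemma 2.1, where an interval has at most two neighbors.

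The preliminary fixed-$\lambda$ method and the one-direction rule for $p<1$ can both fail. We have proved global optimality for two corrected forms of the first, and local optimality for an amended form of the second.
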